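# Limits of the Adaptive Learned Bloom Filter: A Tight Logarithmic Gap and the Price of Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive learned Bloom filter (Ada-BF) sets its score thresholds by a geometric rule that has been regarded as a heuristic. We determine how much can be gained over this rule. We assume a fixed classifier, a known non-key score distribution, a likelihood ratio that increases with the score, and a large number of randomly drawn keys. If any filter that ORs its keys into a bit array has false positive rate (FPR) $\epsilon\le 1/2$, then Ada-BF reaches $6\epsilon\log_2(1/\epsilon)$ in the same memory. With space-optimal backup filters, disjoint Ada-BF has this guarantee against every data structure. We construct an example on which every setting of the hyper-parameters loses a factor $\Omega(\log(1/\epsilon))$. The best rule that chooses among $M$ fixed configurations loses $\Theta(1+\log(1/\epsilon)/\log M)$. Finally, suppose the hash functions of a bit-array filter may not depend on the key distribution. Then matching the optimum at $b$ bits per key, down to FPR $2^{-L}$, takes $\Theta(\sqrt{bL})$ bits per key for $1\le b\le L$.

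## 1 Introduction

A Bloom filter answers membership queries with no false negatives and a small FPR (Bloom, 1970). The learned Bloom filter (LBF) of Kraska et al. (2018) accepts every query whose classifier score passes a threshold and stores only the remaining keys. Mitzenmacher (2018) added a filter in front of the classifier, obtaining the sandwiched LBF.

Dai and Shrivastava (2019) proposed using the whole range of scores. Their Ada-BF splits the scores into $g$ groups whose non-key masses form a geometric sequence, and it uses one more hash function in each successive group. Their disjoint Ada-BF gives each group its own filter. They compared both designs with the LBF, assuming geometric non-key masses and increasing key counts.

Later work replaced the geometric rule by optimization. The partitioned learned Bloom filter (PLBF) of Vaidya et al. (2021) optimizes the thresholds for a given number of regions, and Sato and Matsui (2023, 2024) accelerated its construction. Daisy Bloom filters (Bercea et al., 2022) refine weighted Bloom filters (Bruck et al., 2006). They choose hash counts from both the key and the query distribution, and under a mild condition their space is optimal up to a constant factor and a linear term. These works describe the optimum, but leave two questions about Ada-BF.

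**Distance from the Optimum:** With five regions, Vaidya et al. measured an FPR for Ada-BF that was 1.9 to 9 times that of PLBF. We know of no upper bound on this ratio for a fully tuned Ada-BF, and no example showing that it is unbounded.

**Dependence on Tuning:** Ada-BF looks at the keys only to select a few hyper-parameters. It is not known what a larger search could gain, or what it costs to skip the search. The second question matters when the hash functions must be deployed before the keys arrive.

**Motivation:** Suppose a filter has FPR $\epsilon$ and is more permissive at higher scores. At a score exceeded by a fraction $u$ of the non-keys, it can accept with probability at most $\epsilon/u$. The geometric rule follows this envelope, and pays about $\epsilon$ for each of the $\log(1/\epsilon)$ scales of $u$. The same envelope appears in the calibration of p-values (Vovk and Wang, 2021). The harder task is to show that the hyper-parameters cannot avoid this payment.

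**Our Contributions:** All results are in the model of Section 2, which assumes a known non-key distribution and a monotone likelihood ratio.

1. Ada-BF is within a factor $O(\log(1/\epsilon))$ of the optimal FPR. With $\log b+O(1)$ hash functions per key beyond the optimal budget $b\ge1$, it matches that FPR (Theorem 1).
2. One example shows that both bounds are tight, for all values of the hyper-parameters (Theorem 2).
3. We find the optimal trade-off between the number of configurations searched and the FPR lost (Theorem 3).
4. For bit-array filters, we prove a square-root lower bound on the memory needed without tuning, and give a matching construction (Theorem 4).
5. No filter can do much better than square the FPR of the best LBF. In contrast to Ada-BF, every fixed number of regions can lose a polynomial factor (Theorem 5).

**Notations:** Logarithms are in base 2, and $\log_+x=\max(\log x,0)$. We write $n$ for the number of keys, $R$ for the number of bits, and $L=\log(1/\epsilon)$. We use the convention $0\cdot\infty=0$. Hidden constants are absolute.

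## 2 Review: Score-Based Filters and Their Optimum

**Ranks:** The classifier is fixed and its size is not counted. The non-key score distribution is known and has no atoms (ties can be broken by hashing). The *rank* $u\in(0,1]$ of an item is the probability that a random non-key scores at least as high. Thus high scores have small ranks, and non-key ranks are uniform.

Keys are drawn independently, and their ranks have a density $f$, which is the likelihood ratio. **We assume throughout that $f$ is non-increasing.** This holds if the key density rises and the non-key density falls with the score, as Dai and Shrivastava observe in their data. Sato and Matsui call such distributions ideal. Every item also has an independent uniform label $z\in[0,1]$, from which its hash values are computed.

**Profiles:** A *profile* is a measurable function $\ell:(0,1]\to[0,\infty]$. It describes a filter that accepts a non-key of rank $u$ with probability $2^{-\ell(u)}$. Define
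$$\mathrm{cost}(\ell)=\int_0^1\ell f,\qquad \mathrm{FPR}(\ell)=\int_0^1 2^{-\ell},\qquad F^*(b)=\inf\{\mathrm{FPR}(\ell):\mathrm{cost}(\ell)\le b\}.$$
This is the PLBF objective with no limit on the number of regions.

**Bit-Array Filters:** A *bit-array filter* assigns an arbitrary pattern $A(u,z)\subseteq\{1,\dots,R\}$ to each item. It stores the union of the patterns of the keys, and accepts a query whose pattern lies in that union. This class includes Ada-BF, as well as every partitioned or sandwiched design built from Bloom filters. For this class we take the number of keys to be Poisson with mean $n$.

**Lemma 1:** (a) Every $R$-bit data structure for $n$ keys with no false negatives has FPR at least $F^*(R/n)$. (b) Every $R$-bit bit-array filter has FPR at least $F^*((R/n)\ln2)$.

Neither argument is new. Part (a) is a form of the bounds of Carter et al. (1978) and Bercea et al. (2022). Part (b) adapts the correlation argument that Aldridge (2019) used in group testing.

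We call $b=(R/n)\ln2$ the *budget* of a bit-array filter, and $b=R/n$ the budget of a general one. Constructions are evaluated in the limit $n\to\infty$ at a fixed budget, using the standard Bloom filter formula.

**Ada-BF:** We number the groups from the highest score down. For $g\ge1$ and $c>1$, group $i\in\{0,\dots,g-1\}$ is the interval $(q_i,q_{i+1}]$, of length $p_i$, where
$$q_i=\frac{c^i-1}{c^g-1},\qquad p_i=\delta_g c^i,\qquad \delta_g=\frac{c-1}{c^g-1}.$$
Ada-BF uses $K(u)=K_{min}+i$ hash functions in group $i$. With $\bar K=\int Kf$, the fraction of ones in its array is $\alpha=1-2^{-\bar K/b}$, and its profile is $K\log(1/\alpha)$. This profile has cost at most $b$, since $\log(1-\alpha)\log\alpha\le1$. Moreover,
$$\bar K\le b\quad\Longrightarrow\quad \mathrm{FPR}\le\int_0^1 2^{-K}.\tag{1}$$
Rounding down a near-optimal monotone profile and applying (1) shows that $F^*(b)$ can be approached within a factor 2 when the thresholds are unrestricted.

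**Disjoint Ada-BF:** This variant equalizes the false positives of the groups. Its level in group $i$ is $\max(x+i\log c,0)$ for some $x$, and group 0 may instead be accepted outright. An integer level $i$ costs $i/\ln2$ bits per key with a Bloom filter. It costs $i+o(1)$ bits per key with the static filters of Dietzfelbinger and Pagh (2008), which we call *space-optimal backups*.

## 3 A Tight Logarithmic Gap

### 3.1 Fixing the Hyper-Parameters

**Lemma 2:** Rearranging a profile into non-decreasing order preserves its FPR and does not increase its cost or its number of values. Consequently, if $F^*(b)\le\epsilon$, then
$$\int_0^1 f(u)\log_+(u/\epsilon)\,du\le b.\tag{2}$$

Thus any hash counts below $\log_+(u/\epsilon)$ fit in the budget, whatever $f$ is.

**Theorem 1:** Suppose $F^*(b)\le\epsilon\le1/2$.

(a) With $c=2$, $K_{min}=0$ and a suitable $g\le L$, Ada-BF and disjoint Ada-BF have FPR at most $6\epsilon L$ within budget $b$.

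(b) If $b\ge1$, then Ada-BF with $c=2^{b/(b+1)}$, $K_{min}=0$ and a suitable $g$ has FPR at most $\epsilon$ at budget $b+\log(b+1)+9$.

By Lemma 1, part (a) limits all competitors at once. No bit-array filter beats Ada-BF by more than a logarithmic factor in the same memory. No data structure at all beats disjoint Ada-BF with space-optimal backups by more than that factor. Only $g$ has to be searched, and no condition on the key counts is needed beyond the monotonicity of $f$.

### 3.2 Analysis of the Geometric Rule

The hyper-parameters give Ada-BF considerable freedom. For example, a large $c$ can place a threshold just beside a cluster of keys. We therefore prove the converse for a class that is larger than both variants.

Call a profile *geometric* if, for some $g\ge1$ and $c>1$, it takes a constant value $\ell_i$ on each group $i$, with
$$\ell_i=\max(x+iy,0)\ \text{ for } i\ge1,\qquad y\ge0,\qquad \ell_0\le\ell_1.$$
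All five parameters $g,c,x,y,\ell_0$ may depend on the keys.

**Theorem 2:** There is a constant $C$ with the following property. For every $L\ge16$ there are a non-increasing density $f$ and a budget $b\in[L/4,L]$ such that $F^*(b)=\epsilon$ and every geometric profile satisfies
$$\mathrm{cost}(\ell)\ \ge\ b+\log\frac{\epsilon L}{\mathrm{FPR}(\ell)}-C.$$

At budget $b$, both variants therefore have FPR $\Omega(\epsilon L)$. To reach FPR $\epsilon$, they need budget at least $b+\log b-C$. Both parts of Theorem 1 are tight in the worst case.

The example has two clusters of keys, $L/2$ scales of rank apart. The false positive counts of a geometric profile are log-concave across the groups below the top one. Serving both clusters therefore means paying for every group between them. Each cluster also has a heavy tail of bounded entropy, which defeats a small number of wide groups.

## 4 Searching More Configurations

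A different family of profiles might be searched more profitably. A *menu* is a list of $M$ profiles that may depend on $\epsilon$, but not on $f$ or $b$. The tuner sees $f$ and $b$, and picks the entry of smallest FPR among those of cost at most $b$. The *loss* of the menu is the supremum of this FPR divided by $\epsilon$, over all $f,b$ with $F^*(b)\le\epsilon$.

**Theorem 3:** For $\epsilon\le1/2$ and $M\ge4$, the smallest loss of a menu of $M$ profiles is
$$\Theta\left(1+\frac{L}{\log M}\right).$$

Suppose a profile is determined by a constant number of parameters, each searched on a grid of polynomially many values in $L$. Then $\log M=O(\log L)$, so the worst case improves on Ada-BF by a factor of at most $O(\log\log(1/\epsilon))$. A constant loss requires $(1/\epsilon)^{\Omega(1)}$ entries. This does not conflict with PLBF, whose dynamic program searches a large family implicitly.

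## 5 Ada-BF Without Tuning

Theorem 1 leaves one parameter, $g$, which depends on the FPR that the keys permit. We now ask for a filter that is good for every key distribution without being told this value.

Fix $1\le b\le L$ and $\kappa\ge1$. A sequence of bit-array filters, one for each $n$, is *$\kappa$-universal* if its patterns do not depend on $f$ and
$$\limsup_{n\to\infty}\mathrm{FPR}\le\kappa\max\{F^*(b),2^{-L}\}\quad\text{for every non-increasing } f.$$
The patterns may depend on $n$, $b$, $L$ and the ranks. A standard Bloom filter is 1-universal at budget $\lceil L\rceil$.

### 5.1 Guessing the Hyper-Parameter

Let $s=\lceil\sqrt{bL}\,\rceil$. For each $g\in\{1+s,1+2s,\dots\}$ with $g\le L$, keep an Ada-BF with $g$ groups, $c=2$, $K_{min}=0$ and budget $b$. As in sandwiching, add a standard Bloom filter, here with $s+2+\lceil\log L\rceil$ hash functions and that same budget. Insert every key into all the filters, and accept a query only if all of them accept it.

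Guesses that are too large may saturate, which does no harm. The best remaining guess is short by fewer than $s$ groups, and the standard filter makes up the difference.

### 5.2 Analysis of Untuned Filters

**Theorem 4:** Let $1\le b\le L$. The filter above is 1-universal and has budget at most $2\sqrt{bL}+\log L+4$. Every $\kappa$-universal bit-array filter has budget at least
$$\tfrac17\left(\sqrt{bL}-2-2\log\kappa\right).$$
The least budget of a 1-universal bit-array filter is $\Theta(\sqrt{bL})$.

The price of skipping the tuning step is thus the geometric mean of the tuned and the unlearned budgets. The lower bound keeps its order even if the FPR may be larger by a factor $2^{\sqrt{bL}/4}$.

The obstacle is that a bit cannot be unset. High-scoring keys must be stored in case no lower-scoring keys arrive, and they still occupy their bits when such keys do arrive. The proof shows that each bit can contribute only a bounded total amount of filtering over all these cases. The theorem makes no claim about structures that can erase information.

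## 6 Discussion: Ada-BF versus Filters with Few Regions

Let $F_g(b)$ be the infimum of the FPR over profiles of cost at most $b$ with at most $g$ values. This is the optimum of PLBF with $g$ regions, and $g=2$ includes the sandwiched LBF.

**Theorem 5:**

(a) If $F^*(b)\le\epsilon\le1$, some LBF profile of cost at most $b$ has FPR at most $2\sqrt\epsilon$.

(b) For every $B\ge2$, some non-increasing $f$ has $F^*(1)\le2\cdot4^{-B}$ and $F_2(1)\ge2^{-B}/(2B)$.

(c) For every $\epsilon\le1/2$, there are a non-increasing $f$ and a budget $b$ with $F^*(b)=\epsilon$ such that, for all $g$,
$$F_g(b)\ge\frac{\epsilon^{1-1/(2g)}}{4(L+1)}.$$

Part (a) limits the advantage over the LBF that Dai and Shrivastava set out to prove: using the whole range of scores can at most square the FPR, up to a factor 4. By part (b) and Theorem 1, Ada-BF itself achieves this squaring up to logarithmic factors.

By part (c), an optimized PLBF needs $\Omega(L/\log L)$ regions to match the worst-case guarantee of Ada-BF. Pensia et al. (2022) prove related, multiplicative bounds on the loss from quantizing a likelihood ratio.

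## 7 Conclusion

Under a monotone likelihood ratio, the geometric rule of Ada-BF is optimal up to a factor $\Theta(\log(1/\epsilon))$ in the FPR. Small searches over other configurations recover little of this factor. For bit-array filters, removing the search altogether raises the budget from about $b$ to $\Theta(\sqrt{bL})$. These are worst-case results, and at practical FPRs the logarithmic factor leaves room for the gains measured for PLBF. We have not determined the leading constants.

## Appendix A: Proof of the Statements

**Proof of Lemma 1:** Let $a(u)$ be the probability that an independent item of rank $u$ is accepted. The profile $\log(1/a)$ has the same FPR as the filter, so it suffices to bound its cost.

(a) Let $\Sigma$ be the stored state together with any random seed, and let $X_r=(u_r,z_r)$ be the keys. The keys are independent of each other and of the seed, so
$$R\ge I(\Sigma;X_1,\dots,X_n)\ge\sum_r I(\Sigma;X_r).$$
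By the chain rule, $I(\Sigma;X_r)$ is the average, over $u\sim f$, of the KL divergence between two laws. The first is the law of $(\Sigma,z_r)$ given $u_r=u$. The second is the unconditional law of $\Sigma$ paired with an independent uniform label. The item $(u,z_r)$ is accepted with probability 1 under the first law and $a(u)$ under the second. The divergence is therefore at least $\log(1/a(u))$, and the cost is at most $R/n$.

(b) Define
$$x_i(u)=\Pr_z[i\in A(u,z)],\qquad \lambda_i=n\int x_if,\qquad \psi(\lambda)=-\log(1-e^{-\lambda}).$$
The numbers of keys with each pattern are independent Poisson variables. The event that bit $i$ is set is increasing in these variables and has probability $2^{-\psi(\lambda_i)}$.

Harris's inequality (Harris, 1960) says that increasing events of independent variables are positively correlated. Hence a pattern $A$ is accepted with probability at least $\prod_{i\in A}2^{-\psi(\lambda_i)}$. Jensen's inequality over $z$ gives
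$$\log(1/a(u))\le\sum_i x_i(u)\psi(\lambda_i).\tag{3}$$
Integrating against $f$ bounds the cost by $\frac1n\sum_i\lambda_i\psi(\lambda_i)$. The function $\lambda\psi(\lambda)$ has maximum $\ln 2$, attained at $\lambda=\ln2$, as in the usual optimization of a Bloom filter. $\square$

**Proof of Lemma 2:** Rearrangement preserves the distribution of $\ell$ under Lebesgue measure. Since $f$ is non-increasing, the rearrangement inequality (Hardy et al., 1952) shows that the cost does not increase.

For every $\epsilon'>\epsilon$ there is thus a non-decreasing $\ell$ with cost at most $b$ and
$$\epsilon'\ge\int_0^u2^{-\ell}\ge u\,2^{-\ell(u)}\quad\text{for all }u.$$
So $\ell(u)\ge\log_+(u/\epsilon')$. Integrate against $f$ and let $\epsilon'$ decrease to $\epsilon$. $\square$

**Proof of Theorem 1:** We use $\delta_1=1$ and $\delta_g/\delta_{g+1}\le c+1\le3$.

(a) Let $g^*$ be the largest $g$ with $\delta_g=1/(2^g-1)\ge2\epsilon$. Then $\delta_{g^*}<6\epsilon$. Also $2^{g^*}\le1+1/(2\epsilon)\le1/\epsilon$, so $g^*\le L$.

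Take any $g\le g^*$. A rank $u$ in group $i\ge1$ satisfies $u>(2^i-1)\delta_g\ge2^i\epsilon$. Hence $K(u)\le\log_+(u/\epsilon)$ everywhere, and (2) gives $\bar K\le b$. By (1),
$$\mathrm{FPR}\le\sum_i p_i2^{-i}=g\delta_g\qquad\text{for all }g\le g^*.\tag{4}$$
For $g=g^*$ this is at most $6\epsilon L$. Disjoint Ada-BF with level $i$ in group $i$ has cost $\bar K\le b$ and FPR $g\delta_g$, so the same bound applies.

(b) Take the least $g$ with $\delta_g\le\epsilon/(2(b+1))$. Then $\delta_g>\epsilon/(6(b+1))$. In group $i\ge1$ we have $u>\delta_gc^{i-1}$. Since $1/\log c=1+1/b$, it follows that everywhere
$$K(u)\le1+(1+1/b)\big(\log_+(u/\epsilon)+\log(6(b+1))\big).$$
By (2) and $b\ge1$,
$$\bar K\le b+2+\log(6(b+1))+\log12\le b+\log(b+1)+9.$$
At this budget, (1) bounds the FPR by $\delta_g/(1-c/2)$. Finally $1-c/2=1-2^{-1/(b+1)}\ge1/(2(b+1))$, so the FPR is at most $\epsilon$. $\square$

**A Family of Examples:** The next lemma is used for Theorems 2, 3 and 5. Let $T$ take finitely many values in $[0,L]$, with entropy $H(T)$. Give the keys rank $u=V2^{-T}$, where $V$ is uniform on $(0,1]$ and independent of $T$. Their density
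$$f(u)=\mathbb E\big[2^T\,\mathbf 1\{u\le2^{-T}\}\big]$$
is non-increasing and at most $1/\epsilon$. Set $b=L-\int f\log f$.

For a profile with FPR $F$, define its *slack* as $\sigma(u)=\ell(u)-\log(u/F)$. Expectations below are over the key rank.

**Lemma 3:** In this example $F^*(b)=\epsilon$, and
$$L-\mathbb ET\le b\le\min\{L,\ L-\mathbb ET+H(T)\}.\tag{5}$$
Every profile with FPR $F>0$ satisfies
$$\mathrm{cost}(\ell)\ge b+\log(\epsilon/F)+\mathbb E\sigma-H(T)-\log e.\tag{6}$$

*Proof.* The profile $\log(1/(\epsilon f))$ is nonnegative, with cost $b$ and FPR $\epsilon$. Conversely, Jensen's inequality gives
$$\mathrm{FPR}(\ell)\ge\mathbb E[2^{-\ell}/f]\ge2^{-\mathrm{cost}(\ell)-\int f\log f}.$$
Hence $F^*(b)=\epsilon$.

Convexity of $x\log x$ gives $0\le\int f\log f\le\mathbb ET$. On $(0,2^{-t}]$ we have $f\ge\Pr[T=t]\,2^t$, which gives $\int f\log f\ge\mathbb ET-H(T)$. This proves (5).

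Since $\mathbb E\log u=-\mathbb ET-\log e$, we have $\mathrm{cost}(\ell)=\mathbb E\sigma-\mathbb ET-\log e+\log(1/F)$. Combining this with (5) proves (6). $\square$

For a non-decreasing step profile, let $q(u)$ be the right endpoint of the step containing $u$. Define the *overshoot* as $\omega(u)=\log(q(u)/u)$. Since $F\ge q(u)2^{-\ell(u)}$,
$$\sigma(u)\ge\omega(u)\ge0.\tag{7}$$

**Proof of Theorem 2:** Put $G=L/2$, $h=\lfloor\log_4G\rfloor$ and $D=4^h$. Let $Y=4^r$ with probability $2^{-r-1}$ for $r=1,\dots,h$, and let $Y=0$ otherwise. Then $\Pr[Y=0]\ge1/2$. Also $H(Y)\le2$, because $Y$ is a function of a geometric variable of entropy 2.

Let $J$ be an independent fair bit, and apply Lemma 3 with $T=JG+Y$. We have $T\le L$, $\mathbb ET\le3L/4$ and $H(T)\le3$, so $b\in[L/4,L]$. By (6), it remains to prove that every geometric profile satisfies
$$\mathbb E\sigma\ge\log G-O(1).\tag{8}$$
Such a profile is non-decreasing, so (7) applies with the groups as steps.

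*Step 1: a large top group.* Suppose $q_1\ge2^{-G-D/2}$. With probability $2^{-h-2}$ we have $T=G+D$. The key then lies in group 0, with overshoot at least $D/2$. Hence $\mathbb E\sigma\ge2^{h-3}\ge\sqrt G/16$, which implies (8).

From now on assume $q_1<2^{-G-D/2}$.

*Step 2: pairing the clusters.* Put $u'=V2^{-Y}$ and $u=2^{-G}u'$. Averaging over $J$ gives
$$\mathbb E\sigma=\tfrac12\mathbb E[\sigma(u)+\sigma(u')],$$
and the same identity holds for $\omega$.

Call the pair *bad* if $u$ lies in group 0. This requires $u'<2^{-D/2}$, so either $Y=D$ or $V<2^{-D/4}$. The probability $\theta$ of a bad pair is therefore at most $2^{-h-1}+2^{-D/4}=O(G^{-1/2})$. In particular, $\theta\log G=O(1)$.

Consider a good pair, with $u$ in group $i\ge1$ and $u'$ in group $i'\ge i$. Put $k=i'-i+1$ and $\eta_j=p_j2^{-\ell_j}$. The sequence $\log\eta_j$ is concave for $j\ge1$, so $\eta_j\eta_{i+i'-j}\ge\eta_i\eta_{i'}$ for $i\le j\le i'$. By the AM–GM inequality,
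$$F\ge\sum_{j=i}^{i'}\eta_j\ge k\sqrt{\eta_i\eta_{i'}}.$$
Since $\sigma(u)=\log(p_i/u)+\log(F/\eta_i)$, and likewise for $u'$, we obtain
$$\tfrac12\big(\sigma(u)+\sigma(u')\big)\ge\log Q,\qquad\text{where } Q=k\sqrt{\frac{p_ip_{i'}}{uu'}}.\tag{9}$$
We also use $p_j/q_{j+1}\ge1-1/c$, which holds for every $j$.

*Step 3: the case $c\le2$.* Here $1-1/c\ge\frac12\log c$. If $k\log c\ge G/2$, this gives $Q\ge G/4$. Otherwise $c^k<2^{G/2}$, and
$$2^{G/2-1}\sqrt{uu'}=u'/2\le u'-u\le kp_{i'}\le k\sqrt{p_ip_{i'}}\;2^{G/4}.$$
So $Q\ge2^{G/4-1}\ge G/8$.

In both cases $Q\ge G/8$. Using $\sigma\ge0$ on bad pairs gives $\mathbb E\sigma\ge(1-\theta)\log(G/8)$, which proves (8).

*Step 4: the case $c>2$.* Put $s=\min(\log c,G)>1$. For $j\ge1$ we have $c\le q_{j+1}/q_j\le c^2$. Hence $2^G=u'/u\le c^{2k}$, and together with $k\ge1$ this gives $k\ge G/(2s)$.

Also $p_i/u\ge2^{\omega(u)-1}$, and likewise for $u'$. Apply (9) to good pairs and (7) to bad pairs:
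$$\mathbb E\sigma\ge(1-\theta)\log G-\log(4s)+\mathbb E\omega.\tag{10}$$
If $s<8$, this already gives (8), so assume $s\ge8$.

For any rank $v$ and any $0<d\le s/2$, we claim that
$$\omega(v)+\omega(2^{-d}v)\ge d.$$
If the two ranks share a group, the second term is at least $d$. Otherwise the group of $v$ has left endpoint at least $2^{-d}v$. Its right endpoint is then at least $2^{s-d}v$, so $\omega(v)\ge s-d\ge d$.

Take the largest $r$ with $d=4^r\le s/2$. Then $1\le r\le h$ and $2^r>\sqrt{s/8}$. Condition on $J$ and $V$. Each of the values $Y=0$ and $Y=d$ has probability at least $2^{-r-1}$, so the claim gives
$$\mathbb E\omega\ge2^{-r-1}4^r\ge\sqrt{s/32}.$$
The function $\sqrt{s/32}-\log(4s)$ is bounded below, so (10) proves (8). $\square$

**Proof of Theorem 3:**

*Upper bound.* Put $N=\lceil L\rceil$ and $m=\lfloor\frac12\log M\rfloor$. Let cell $k$ be $(2^{-k-1},2^{-k}]$. Split $\{0,\dots,N-1\}$ into $m$ blocks, possibly empty, of size at most $\lceil N/m\rceil$.

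The menu has one entry for each vector $(t_B)$ of positive integers, indexed by the blocks, with sum at most $2m$. There are $\binom{2m}{m}\le4^m\le M$ such vectors. The entry $\ell_t$ is zero on $(0,2^{-N}]$. On cell $k$ in block $B$, it is defined by
$$2^{-\ell_t}=\min\{1,\ 2^{k+3}\epsilon\,t_B/m\}.$$
Cell $k$ contributes at most $4\epsilon t_B/m$ to the FPR. Every entry therefore has FPR at most $\epsilon(1+8\lceil N/m\rceil)$.

Now suppose $F^*(b)\le\epsilon$. By Lemma 2, there is a non-decreasing $\ell$ with cost at most $b$ and FPR at most $2\epsilon$. Let $\eta_k$ be the integral of $2^{-\ell}$ over cell $k$, and choose
$$t_B=1+\Big\lfloor\frac m{2\epsilon}\sum_{k\in B}\eta_{k+1}\Big\rfloor.$$
These integers sum to at most $2m$. On cell $k$, monotonicity gives $2^{-\ell}\le2^{k+2}\eta_{k+1}\le2^{k+3}\epsilon t_B/m$. Hence $\ell_t\le\ell$ everywhere, and this entry has cost at most $b$.

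*Lower bound.* Fix a profile with FPR $F>0$. Put $a=2^{-\ell}$, and let $c_i$ be the mean of $\ell$ on $(0,v]$, where $v=2^{-i}$.

As in the classical proof of Knopp's inequality (Hardy et al., 1952), apply AM–GM to $u\,a(u)$ on $(0,v]$. The geometric mean of $u$ on this interval is $v/e$, so
$$2^{-i-c_i}\le\frac ev\int_0^v u\,a(u)\,du.$$
The sum of $2^i$ over all $i\ge0$ with $2^{-i}\ge u$ is at most $2/u$. Hence the numbers $w_i=2^{-i-c_i}/(2eF)$ have sum at most 1.

Put $N=\lfloor L\rfloor$ and $m=\lfloor\log M\rfloor+1$. Draw $i_1,\dots,i_m$ independently and uniformly from $\{0,\dots,N\}$. Then $\mathbb E\prod_rw_{i_r}\le(N+1)^{-m}$. By Markov's inequality, the event
$$\prod_r w_{i_r}\ge\Big(\frac2{N+1}\Big)^m$$
has probability at most $2^{-m}<1/M$. Some outcome therefore avoids this event for all entries of the menu. (Entries with $F=0$ have infinite cost and can be ignored.)

Fix such an outcome. Apply Lemma 3 with $T=i_r$ for a uniformly random $r$, so that $H(T)\le\log m$. Every entry satisfies
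$$\mathrm{cost}(\ell)=\frac1m\sum_rc_{i_r}>-\mathbb ET+\log\frac{N+1}{4eF}.$$
If this cost is at most $b$, then (5) gives $F>\epsilon(N+1)/(4em)$. The loss is thus at least $L/(11(1+\log M))$. It is also at least 1, because $F^*(b)=\epsilon$. $\square$

**Proof of Theorem 4:**

*Upper bound.* There are at most $L/s$ copies of Ada-BF, with total budget at most $\sqrt{bL}$. The standard filter has budget at most $\sqrt{bL}+\log L+4$.

Fix $f$, and put $\epsilon'=\max\{F^*(b),2^{-L}\}$. If $\epsilon'>1/2$, the standard filter alone suffices. Otherwise, let $g^*\le L$ be the value from the proof of Theorem 1(a) for $\epsilon'$. By its maximality, $2^{-g^*}<4\epsilon'$.

Let $g$ be the largest element of $\{1,1+s,1+2s,\dots\}$ that is at most $g^*$. The value $g=1$ stands for the filter that accepts everything. Since $g\ge g^*-s+1$, inequality (4) bounds the FPR of this copy by
$$g\delta_g\le L\,2^{1-g}\le L\,2^{s+2}\epsilon'.$$
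The standard filter has independent hash functions, and multiplies this rate by at most $2^{-s-2}/L$. The other copies can only reduce it.

*Lower bound.* Put $N=\lceil\sqrt{L/b}\,\rceil$ and $d=L/N$. Then $d/N\le b$ and $d\ge\sqrt{bL}/2$. For $j=0,\dots,N$, let $v_j=2^{-jd}$, and let $U_j$ be the uniform density on $(0,v_j]$. For $k=0,\dots,N-1$, consider the non-increasing density
$$f_k=\frac1N\sum_{j=k}^{N-1}U_j+\frac kN\,U_N.$$

Take the profile equal to $0$ on $(0,v_{k+1}]$, to $d$ on $(v_{k+1},v_k]$, and to $\infty$ elsewhere. Under $f_k$ it has cost at most $d/N\le b$, and its FPR is at most $2v_{k+1}$. Also $2^{-L}\le v_{k+1}$. A $\kappa$-universal filter must therefore have FPR at most $(2\kappa+o(1))v_{k+1}$ on each of these $N$ densities.

In the notation of (3), define
$$x_{ij}=\int x_iU_j,\qquad y_{ik}=\frac nN\sum_{j=k}^{N-1}x_{ij},\qquad y_{iN}=0.$$
These numbers depend only on the patterns, so they are the same for all the densities.

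Under $f_k$, bit $i$ has load $\lambda_i\ge y_{ik}$. The function $\psi$ is decreasing. Applying (3), and then Jensen's inequality on $(0,v_k]$, gives
$$\mathrm{FPR}\ge\int_0^{v_k}a(u)\,du\ge v_k\,2^{-\sum_ix_{ik}\psi(y_{ik})}.$$
Comparing the two bounds on the FPR, we get for every $k$
$$\sum_ix_{ik}\psi(y_{ik})\ge d-1-\log\kappa-o(1).\tag{11}$$

Now fix a bit $i$. We have $x_{ik}=\frac Nn(y_{ik}-y_{i,k+1})$, and $\psi$ is decreasing, so
$$\sum_{k=0}^{N-1}x_{ik}\psi(y_{ik})\le\frac Nn\int_0^\infty\psi(\lambda)\,d\lambda=\frac Nn\cdot\frac{\pi^2}{6\ln2}.$$
The integral is evaluated by expanding $-\ln(1-e^{-\lambda})=\sum_{r\ge1}e^{-r\lambda}/r$.

Sum this inequality over the $R$ bits, and sum (11) over $k$. The result is
$$\frac Rn\ln2\ \ge\ \frac{6(\ln2)^2}{\pi^2}\big(d-1-\log\kappa-o(1)\big).$$
The constant exceeds $2/7$ and $d\ge\sqrt{bL}/2$, which gives the stated bound.

Finally, let $\kappa=1$ and $f\equiv1$. Then $F^*(b)=2^{-b}$, so Lemma 1(b) forces a budget of at least $b\ge1$. The two lower bounds together give a budget of at least $\sqrt{bL}/9$. $\square$

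**Proof of Theorem 5:**

(a) Accept the ranks $u\le\sqrt\epsilon$ outright, and use level $L/2$ elsewhere. This profile is at most $\log_+(u/\epsilon)$, so its cost is at most $b$ by (2). Its FPR is at most $2\sqrt\epsilon$.

(b) Put $v=2^{-B}$. Let a fraction $1/B$ of the keys be uniform on $(0,v]$, and the rest uniform on $(0,v^2]$. The profile with levels $0,B,\infty$ and breakpoints $v^2,v$ has cost at most 1 and FPR at most $2v^2$.

Consider a profile with at most two values and cost at most 1. By Lemma 2 we may take it to be non-decreasing. Its lower level is at most 1, and is used on an interval with endpoints $0$ and $t$.

If $t\ge v/B$, the FPR is at least $v/(2B)$. Otherwise the upper level applies to a key fraction of at least $(B-1)/B^2$. That level is then at most $B^2/(B-1)\le B+2$, and the FPR is at least $v/4\ge v/(2B)$.

(c) Apply Lemma 3 with $T$ uniform on $\{0,\dots,N\}$, where $N=\lfloor L\rfloor$. By Lemma 2, it suffices to consider non-decreasing profiles with at most $g$ steps.

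Condition on $V$. The steps split the $N+1$ possible ranks $V2^{-t}$ into at most $g$ runs. A run of $r$ ranks has total overshoot at least $r(r-1)/2$. By convexity and (7),
$$\mathbb E\sigma\ge\frac12\Big(\frac{N+1}g-1\Big)\ge\frac L{2g}-\frac12.$$
If the cost is at most $b$, then (6) gives
$$F\ge\frac{\epsilon\,2^{L/(2g)}}{\sqrt2\,e\,(N+1)}\ge\frac{\epsilon^{1-1/(2g)}}{4(L+1)}.\qquad\square$$
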